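# Model-Free Preference Elicitation at the Entropy Bound under Complete Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $m$ alternatives drawn from a known distribution $\mathcal D$ can be elicited with $H(\mathcal D)+2m$ pairwise comparisons in expectation, provided that one can compute conditional probabilities under $\mathcal D$. We show that the model can be dispensed with when $\mathcal D$ has *complete consensus*, meaning that swapping two alternatives into their modal order never makes a ranking less likely. This nonparametric class contains all Mallows and Plackett–Luce models.

We give one polynomial-time algorithm whose only advance information is the earlier votes. After $\lceil\log m\rceil$ independent votes from an unknown distribution in the class, it asks $H(\mathcal D)+O(m)$ queries per voter in expectation, and $\Omega(\log m)$ votes are necessary for this. On an arbitrary profile arriving in random order, it competes, with leading constant one, with the best mixture of such distributions chosen in hindsight. For the larger class of strongly unimodal distributions, it attains the optimal leading constants: four after one vote, and two amortized over polynomially many. We also determine the entropy of every Plackett–Luce model up to $O(m)$, proving a conjecture of Peters and Procaccia.

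## 1 Introduction

Voters resemble one another, and an elicitation scheme can exploit this to ask fewer questions. Peters and Procaccia (2021) made the idea precise using average-case sorting. If a ranking of $m$ alternatives is drawn from $\mathcal D$, then an insertion sort due to Moran and Yehudayoff (2016) recovers it with at most $H(\mathcal D)+2m$ expected comparisons, where $H$ is the Shannon entropy. No scheme can use fewer than $H(\mathcal D)$.

This method asks a lot of the designer, who must choose a model, fit it to earlier votes, and compute its conditional insertion probabilities. Fitting even one Mallows model by maximum likelihood requires a Kemeny ranking. For mixtures of Mallows models, Peters and Procaccia leave open how to attain their query bound efficiently. And when the model is misspecified, the guarantee no longer matches the entropy. This leads to our question:

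> *How many queries does it cost not to know the distribution?*

We study it under two standard axioms from the theory of ranking models (Critchlow, Fligner, and Verducci 1991). Fix a ranking $\pi$, called the *mode*. A *correction* exchanges the positions of two alternatives that are ordered contrary to $\pi$. A distribution has *complete consensus* if no correction lowers the probability of a ranking. It is *strongly unimodal* if this holds for corrections of adjacent alternatives.

Complete consensus covers the Mallows, Plackett–Luce, and equal-variance Thurstone models. It also appears in work on virtual democracy, in the form of swap dominance (Noothigattu et al. 2018). Both classes have $m!-1$ degrees of freedom, so their members cannot in general be estimated from a few votes.

**Our Approach and Results** Our main result (Theorem 8) concerns a single randomized algorithm that fits no model and always recovers each vote exactly. Let any $n$ votes $\sigma_1,\dots,\sigma_n$ arrive in random order. Simultaneously for every $k$ and every mixture $\mathcal D$ of $k$ distributions with complete consensus, its expected total number of queries is at most

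$$\sum_{t=1}^n\log\frac1{\mathcal D(\sigma_t)}+km\log m+O(nm+n\log m\log k).$$

The first term is the code length available to someone who knows $\mathcal D$. The second is the cost of sorting $k$ rankings from scratch. If the votes are drawn independently from $\mathcal D$, with $k\le 2^{m/\log m}$ and $n\ge k\log m$, then the average cost is $H(\mathcal D)+O(m)$.

The underlying reason is structural. Let $\Delta_x$ be the number of inversions, relative to the mode, that involve alternative $x$. We show that every distribution with complete consensus has entropy

$$\sum_x\mathbb E\log(1+\Delta_x)\pm O(m).$$

We then give an insertion rule that pays this quantity with coefficient one, and we show that earlier votes can stand in for the mode. No single vote needs to be close to the mode, because different votes can serve for different alternatives.

For independent votes from one unknown distribution, we determine the best possible multiple of $H(\mathcal D)$ in each of the following settings.

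| | Mode given | One earlier vote | Many votes |
|---|---|---|---|
| Complete consensus | 1 | 2 | $1+\frac1N(1-\frac1N)^{N-1}$ after $N\ge2$ votes |
| Strongly unimodal | 2 | 4 | 2, amortized over $m\log m\le n\le 2^{m/2}$ voters |

The additive term is $O(m)$ in the first row and $O(m\log(2+H(\mathcal D)/m))$ in the second. All upper bounds use polynomially many arithmetic operations, while the lower bounds allow unlimited computation.

Our results also answer the questions of Peters and Procaccia about specific models. Their query bound for a mixture of $k$ Mallows models can be attained with $O(km^2)$ operations (Theorem 4). The entropy of a Plackett–Luce model has an explicit formula up to $O(m)$ (Theorem 14). Their noisy single-peaked preferences can be elicited efficiently with $O(m)$ queries after one vote, even when the axis is unknown (Corollary 15).

**Related Work** Entropy bounds for sorting with prior information go back to Fredman (1976). Efficient versions are known when the information is a given partial order (Kahn and Kim 1995; Cardinal et al. 2013). Self-improving sorters learn an unknown distribution of numerical inputs. Ailon et al. (2011) assume independent coordinates and achieve $O((H+m)/\varepsilon)$ after about $m^{\varepsilon}$ training inputs, and Cheng, Jin, and Yan (2020) treat mixtures of product distributions. Our classes involve no independence between alternatives, and we observe only rankings. Conitzer (2009) showed that one earlier vote permits linear elicitation of exactly single-peaked preferences.

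The closest algorithmic work is by Bai and Coester (2023). Using random-order insertion, they sort with $O(\sum_x\log(2+\Delta_x))$ comparisons relative to a given prediction, and they combine several predictions using expert advice. We need the same error measure with leading constant one, and we show that it matches the entropy of each distribution in a large class. Entropies of partitions into monotone subsequences appear in adaptive sorting (Barbay and Navarro 2013), as does searching from a nearby earlier element (Petersson and Moffat 1995). Our use of monotonicity follows universal coding of the integers (Elias 1975), which exploits the fact that the $j$th most likely outcome has probability at most $1/j$.

## 2 Insertion Sort with Forecasts

Let $A$ be a set of $m\ge2$ alternatives. Logarithms are binary, and $O(\cdot)$ hides absolute constants unless stated otherwise. Algorithms must return the correct ranking on every input. By Shannon's bound, an algorithm with side information $Y$ needs at least $H(\sigma\mid Y)$ expected queries to identify $\sigma$.

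We insert the alternatives in a uniformly random order $x_1,\dots,x_m$, independent of the votes. At step $i\ge2$, write

$$x=x_i,\qquad S=\{x_1,\dots,x_{i-1}\},\qquad T=S\cup\{x\}.$$

We know the restriction $\sigma|_S$ and seek the *slot* $z\in\{0,\dots,i-1\}$ of $x$, that is, the number of members of $S$ above $x$. Conditional on $T$, the alternative $x$ is uniform in $T$.

A *forecast* is a nonnegative vector $q$ indexed by slots, with sum at most one.

**Fact 1** (Gilbert and Moore 1959)**.** *Given a positive forecast $q$, a binary search finds the true slot $z$ with at most $\log(1/q(z))+2$ comparisons.*

A *forecaster* $F$ supplies a forecast at each step, using what is known so far. Its *loss* $\ell(F,\sigma)$ is the sum of $\log(1/q(z))$ over all steps. It thus elicits $\sigma$ with at most $\ell(F,\sigma)+2m$ queries. For a fixed insertion order, $\sum_\sigma2^{-\ell(F,\sigma)}\le1$. Gibbs' inequality therefore gives

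$$H(\mathcal D)\le\mathbb E_{\sigma\sim\mathcal D}\,\ell(F,\sigma).\tag{1}$$

Our forecasts are built from the weights

$$\omega(j)=\frac1{2j(1+\lfloor\log j\rfloor)^2},\qquad j=1,2,\dots$$

Summing over dyadic ranges gives $\sum_j\omega(j)\le\frac12\sum_{a\ge1}a^{-2}<1$.

For rankings $\sigma$ and $\tau$, let $\Delta_x(\sigma,\tau)$ be the number of $y$ such that $\sigma$ and $\tau$ disagree on the pair $\{x,y\}$. Each $\Delta_x$ satisfies the triangle inequality. Define

$$L(\sigma,\tau)=\sum_{x\in A}\log\bigl(1+\Delta_x(\sigma,\tau)\bigr).$$

## 3 Models with Complete Consensus

Mallows models have complete consensus because a correction decreases the Kendall-tau distance to the mode. So does any model that ranks by utilities $\theta_x+\varepsilon_x$, where the noise terms are independent with a common log-concave density. Indeed, take the mode to be the order of the $\theta_x$. Exchanging the utilities of an inverted pair brings their two noise terms closer together and preserves their sum, so it cannot decrease the joint density. Gumbel noise gives Plackett–Luce, and Gaussian noise gives Thurstone.

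We first show that the axiom alone limits the probability of every ranking.

**Lemma 2.** *If $\mathcal D$ has complete consensus with mode $\pi$, then every ranking $\sigma$ satisfies*

$$L(\sigma,\pi)\le\log\frac1{\mathcal D(\sigma)}+m\log e.$$

*Proof.* Let $\Gamma$ be the graph on $A$ whose edges are the pairs on which $\sigma$ and $\pi$ disagree. The rankings reachable from $\sigma$ by corrections form its lower interval in the Bruhat order. Hultman et al. (2009), proving a conjecture of Postnikov, showed that this interval has at least $\mathrm{ao}(\Gamma)$ elements, where $\mathrm{ao}$ counts acyclic orientations. Each of these rankings has probability at least $\mathcal D(\sigma)$. Hence $\mathcal D(\sigma)\le1/\mathrm{ao}(\Gamma)$.

It remains to use the bound $\mathrm{ao}(\Gamma)\ge e^{-m}\prod_x(1+d_x)$ for an $m$-vertex graph with degrees $d_x$ (see Goddard et al. 1993). We include its short inductive proof. Let $x$ have minimum degree. Every acyclic orientation of $\Gamma-x$ has at least $1+d_x$ acyclic extensions, obtained by inserting $x$ among its neighbors in a topological order. Deleting $x$ multiplies $\prod_{y\ne x}(1+d_y)$ by

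$$\prod_{y\text{ adjacent to }x}\frac{d_y}{1+d_y}\ \ge\ \Bigl(\frac{d_x}{1+d_x}\Bigr)^{d_x}\ \ge\ \frac1e.$$

The bound follows by induction. □

Next we construct a forecaster $F_\tau$ from a reference ranking $\tau$. It is natural to center the forecast where $\tau$ would put $x$. The difficulty is its width: guessing among $\log m$ possible scales at every step would cost $m\log\log m$ queries. We instead read the width off the answers already given.

Let $U$ consist of the members of $S$ that $\tau$ ranks above $x$, and put $\hat z=|U|$. Let $V'$ consist of the top $\hat z$ alternatives of $\sigma|_S$. Define

$$h=1+|U\setminus V'|,\qquad F_\tau(z)=\frac1{2h}\,\omega\Bigl(1+\Bigl\lfloor\frac{|z-\hat z|}{h}\Bigr\rfloor\Bigr).$$

Each argument of $\omega$ arises from at most $2h$ slots, so this is a forecast.

**Lemma 3.** *Fix $\sigma$, $\tau$, and a step $i$. For the true slot $z$, put $d=|z-\hat z|$ and $\lambda=\log(1+d/h)$. Then*

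$$\frac1{F_\tau(z)}\le8\bigl(1+\Delta_x(\sigma,\tau)\bigr)(1+\lambda)^2\qquad\text{and}\qquad\mathbb E\lambda\le3.$$

*Consequently, $\mathbb E\,\ell(F_\tau,\sigma)\le L(\sigma,\tau)+7m$.*

*Proof.* Let $V$ consist of the members of $S$ that $\sigma$ ranks above $x$. Then $d\le|U\triangle V|\le\Delta_x$. The sets $V$ and $V'$ are nested. If $V\subseteq V'$, then $h-1\le|U\setminus V|$. Otherwise $h-1=|V'\setminus U|\le|V\setminus U|$. Thus $h+d\le2(1+\Delta_x)$. The first claim follows because $1/F_\tau(z)\le4(h+d)(1+\lambda)^2$.

For the second claim, condition on $T$. Name its members $1,\dots,i$ in the order $\tau$, and let $\rho(y)$ be the position of $y$ in $\sigma|_T$. For $0\le a\le i$, say that $y$ *crosses* $a$ if exactly one of $y$ and $\rho(y)$ is at most $a$. Put

$$\beta_a=|\{y:y\le a<\rho(y)\}|.$$

Exactly $2\beta_a$ alternatives cross $a$, and $|\beta_a-\beta_{a-1}|\le1$.

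Consider the values of $h$ and $d$ that arise when $x$ is the last member of $T$ to be inserted. We have $d=|\rho(x)-x|$. If $\rho(x)>x$, then $h=1+\beta_{x-1}$, and $x$ crosses the numbers $x-1+j$ for $1\le j\le d$. If $\rho(x)<x$, then $h=1+\beta_x$, and $x$ crosses the numbers $x-j$ for $1\le j\le d$. In both cases, and trivially when $d=0$,

$$\sum_{a\text{ crossed by }x}\frac1{\beta_a}\ \ge\ \sum_{j=1}^d\frac1{h-1+j}\ \ge\ \ln\Bigl(1+\frac dh\Bigr).$$

Sum over $x\in T$. Each $a$ with $\beta_a>0$ contributes exactly $2$ on the left, so the total is at most $2i$. Hence $\mathbb E\lambda\le2\log e<3$.

Finally, Jensen's inequality gives $\mathbb E[2\log(1+\lambda)]\le4$. Taking logarithms in the first claim and summing over the steps proves the loss bound. □

The two lemmas identify the entropy. They also handle mixtures whose modes are known.

**Theorem 4.** *(a) If $\mathcal D$ has complete consensus with mode $\pi$ and $\sigma\sim\mathcal D$, then*

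$$\mathbb EL(\sigma,\pi)-m\log e\ \le\ H(\mathcal D)\ \le\ \mathbb EL(\sigma,\pi)+7m.$$

*(b) Let $\mathcal D=\sum_{j=1}^k\alpha_j\mathcal D_j$, where $\mathcal D_j$ has complete consensus with mode $\pi_j$. Given only the $\alpha_j$ and $\pi_j$, one can elicit each $\sigma$ with at most $\log(1/\mathcal D(\sigma))+11m$ expected queries and $O(km^2)$ arithmetic operations.*

*Proof.* Part (a) follows from Lemmas 2 and 3 and inequality (1).

For (b), average the forecasts $F_{\pi_j}$ with weights proportional to $\alpha_j$ times the product of the values that $F_{\pi_j}$ gave to the previous true slots. The loss telescopes to

$$-\log\sum_j\alpha_j2^{-\ell(F_{\pi_j},\sigma)}.$$

This is concave and increasing in the individual losses. By Lemmas 2 and 3, its expectation is at most $-\log\sum_j\alpha_j\mathcal D_j(\sigma)+(7+\log e)m$. Fact 1 adds $2m$. Each of the $k$ forecasts takes $O(m)$ operations per step. □

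## 4 Learning from Earlier Voters

We now remove the modes. To combine earlier votes, we use the Soft-Bayes rule of Orseau, Lattimore, and Legg (2017). It maintains weights $w_j$ on $N$ experts that make positive forecasts, starting from $w_j=1/N$, and it predicts their weighted average. If expert $j$ gave the value $q_j$ to the true outcome, the update with parameter $r$ is

$$w_j\leftarrow w_j\cdot\frac{r+q_j/\hat q}{r+1},\qquad\text{where }\hat q=\sum_jw_jq_j.\tag{2}$$

The weights continue to sum to one. We need the following version of its guarantee.

**Lemma 5.** *Let $u$ be a probability vector whose nonzero entries are at least $1/r$. Over $R$ rounds, the loss of rule (2) exceeds that of the fixed combination $u$ by at most*

$$R\log e+r\sum_ju_j\log(Nw_j^*),$$

*where $w^*$ is the final weight vector.*

*Proof.* Consider one round, and let $w'$ be the updated weights. Bernoulli's inequality applies because every nonzero $ru_j$ is at least one. It gives

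$$\sum_j\frac{u_jq_j}{\hat q}\le\prod_j\Bigl(1+\frac{u_jq_j}{\hat q}\Bigr)\le\prod_j\Bigl(1+\frac{q_j}{r\hat q}\Bigr)^{ru_j}=\Bigl(1+\frac1r\Bigr)^r\prod_j\Bigl(\frac{w'_j}{w_j}\Bigr)^{ru_j}.$$

Take logarithms and sum over the rounds. □

The algorithm includes two further forecasters, which will matter only from Section 5 onward. For $y\in S$, let $K_y(z)=\omega(j)/2$, where $j$ is the difference between the positions of $x$ and $y$ when $x$ is put in slot $z$. Thus $K_y$ predicts that $x$ lands near the *anchor* $y$. Likewise, let $\nu_\tau(y)=\omega(j')/2$, where $j'$ is the difference between their positions in $\tau|_T$. Define

$$G_\tau=\sum_{y\in S}\nu_\tau(y)K_y.$$

Each absolute difference occurs at most twice, so $K_y$, $\nu_\tau$, and $G_\tau$ all have sum at most one.

**Algorithm 1: Universal Insertion Sort**

1. Draw one random insertion order, used for all voters. Set $r=\lceil\log m\rceil$.
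2. For each step $i$, initialize uniform weights $v_{i,y}$ on the anchors $y\in S$. These weights persist across voters.
3. For voter $t=1,2,\dots$, initialize uniform weights $w_j$ on the earlier voters $j<t$. Then, for $i=2,\dots,m$:
   - Let $p_1=\sum_{j<t}w_j(F_{\sigma_j}+G_{\sigma_j})/2$, let $p_2=\sum_yv_{i,y}K_y$, and let $p_3$ be uniform.
   - Insert $x_i$ using Fact 1 with the forecast $(p_1+p_2+p_3)/3$.
   - Update $w$ by (2) with parameter $r$, and update $v_i$ by (2) with parameter $2m$.

Voter $t$ requires $O(tm^3)$ arithmetic operations. Her number of queries $Q_t$ exceeds the smallest of the losses of $p_1,p_2,p_3$ by at most $(2+\log3)m$. In particular, $Q_t\le m\log m+4m$ always.

For a set $J$ of earlier voters, let $F_J$ and $G_J$ be the uniform averages of $F_{\sigma_j}$ and $G_{\sigma_j}$ over $j\in J$.

**Lemma 6.** *Fix any $b\ge1$ voters who precede voter $t$. Let $J$ be a uniformly random subset of them of size $s$, where $1\le s\le\min(b,r)$. Then*

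$$Q_t\le\mathbb E_J\min\{\ell(F_J,\sigma_t),\ell(G_J,\sigma_t)\}+r\log\frac{t-1}b+7m.$$

*Proof.* Apply Lemma 5 to $p_1$, with $u$ uniform on $J$. The resulting combination is $(F_J+G_J)/2$, whose loss exceeds that of either part by at most $m$. The final weights do not depend on $J$. By concavity, the mean of $\log((t-1)w_j^*)$ over the $b$ voters is at most $\log((t-1)/b)$. The remaining terms total at most $(2+\log3+1+\log e)m<7m$. □

The next lemma explains why a few votes can replace the mode. For each alternative, their average performs about as well as whichever of them is most accurate there. Exchangeability makes the cost of this choice constant, regardless of the number of votes.

**Lemma 7.** *Fix $\pi$, and let $\tau_0,\dots,\tau_s$ be exchangeable random rankings, where $s\ge1$. Put $Z_{x,j}=\log(1+\Delta_x(\tau_j,\pi))$ and*

$$\gamma_s=\sum_x\mathbb E\Bigl[\min_{1\le j\le s}Z_{x,j}-\min_{0\le j\le s}Z_{x,j}\Bigr].$$

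*Then $\bar F=\frac1s\sum_{j=1}^sF_{\tau_j}$ satisfies $\mathbb E\,\ell(\bar F,\tau_0)\le\mathbb EL(\tau_0,\pi)+\gamma_s+14m$.*

*Proof.* First fix the rankings. Define

$$M_x=\max\Bigl\{Z_{x,0},\min_{j\ge1}Z_{x,j}\Bigr\},\qquad Y_x=\{j\ge1:Z_{x,j}\le M_x\},\qquad\theta_x=\frac{|Y_x|}s>0.$$

For $j\in Y_x$, the triangle inequality gives $1+\Delta_x(\tau_0,\tau_j)\le2^{M_x+1}$.

At the step inserting $x$, let $\lambda_j$ be the quantity in Lemma 3 for the reference $\tau_j$, and let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_s$. The mean of $1+\lambda_j$ over $Y_x$ is at most $(1+\bar\lambda)/\theta_x$. By Lemma 3 and the convexity of $y\mapsto y^{-2}$,

$$\bar F(z)\ \ge\ \frac1s\sum_{j\in Y_x}\frac{2^{-M_x}}{16(1+\lambda_j)^2}\ \ge\ \frac{\theta_x^3\,2^{-M_x}}{16(1+\bar\lambda)^2}.$$

At every step $\mathbb E\bar\lambda\le3$. The loss, averaged over insertion orders, is therefore at most

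$$\sum_x\bigl(M_x+3\log(1/\theta_x)\bigr)+8m.$$

Now average over the rankings. We have $\sum_x\mathbb EM_x=\mathbb EL(\tau_0,\pi)+\gamma_s$. To bound the other term, sort $Z_{x,0},\dots,Z_{x,s}$ increasingly, breaking ties at random. The number $X$ of indices preceding $0$ is uniform on $\{0,\dots,s\}$, and $|Y_x|\ge\max(1,X)$. Hence

$$\mathbb E\log\frac1{\theta_x}\le\frac{\log s+\log(s^s/s!)}{s+1}\le\frac{\log s+s\log e}{s+1}\le2.\qquad\square$$

We can now prove the main result.

**Theorem 8.** *Let the votes of any fixed profile $\sigma_1,\dots,\sigma_n$ arrive in uniformly random order. For every $k$ and every mixture $\mathcal D$ of $k$ distributions with complete consensus, the expected total number of queries asked by Algorithm 1 is at most*

$$\sum_{t=1}^n\log\frac1{\mathcal D(\sigma_t)}+km\log m+O(nm+n\log m\log k).$$

*Proof.* Assign each voter to a component under which her vote is most likely. This gives groups of sizes $n_1,\dots,n_k$. That component gives her vote $\sigma$ probability at least $\mathcal D(\sigma)$. If its mode is $\pi$, Lemma 2 yields

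$$L(\sigma,\pi)\le\log(1/\mathcal D(\sigma))+m\log e.\tag{3}$$

Condition on which group arrives at each time. The members of each group still arrive in uniformly random order.

Fix a nonempty group, with mode $\pi$. For a uniformly random set $J$ of $s\ge1$ of its members, put

$$\mu_s=\sum_x\mathbb E\min_{j\in J}\log\bigl(1+\Delta_x(\sigma_j,\pi)\bigr),$$

and put $\mu_0=m\log m$. Then $\mu_1$ is the group's mean value of $L(\cdot,\pi)$.

The first member of the group costs at most $\mu_1+(\mu_0-\mu_1)+4m$. Now consider a member who arrives at time $t$, after $b\ge1$ other members, and let $s=\min(b,r)$. Her vote and those of $s$ randomly chosen earlier members form a sample without replacement from the group, so they are exchangeable. Lemmas 6 and 7 give

$$\mathbb EQ_t\le\mu_1+(\mu_s-\mu_{s+1})+r\log\frac{t-1}b+21m.$$

We sum the first three terms separately.

By (3), the terms $\mu_1$, summed over all voters of all groups, contribute at most $\sum_t\log(1/\mathcal D(\sigma_t))+O(nm)$.

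Within a group, the differences $\mu_b-\mu_{b+1}$ for $0\le b<r$ telescope to at most $m\log m$. When $b\ge r$, the difference is $\gamma_r$. Its summand for $x$ vanishes unless $Z_{x,0}$ is the unique minimum, which has probability at most $1/(r+1)$. As $0\le Z_{x,j}\le\log m$, we get $\gamma_r\le m\log m/(r+1)\le m$.

Finally, let $b_t$ count the earlier members of the group of the voter at time $t$. For $b_t\ge1$ we have $(t-1)/b_t\le2t/(b_t+1)$, and

$$\sum_{t=1}^n\log\frac{2t}{b_t+1}=n+\log\frac{n!}{n_1!\cdots n_k!}\le n+n\log k.$$

Multiplying by $r=\lceil\log m\rceil$ completes the proof. □

Independent votes are in random order conditional on their multiset, so the theorem applies to them. The first term then has expectation $nH(\mathcal D)$, which is unavoidable. The coefficient of $km\log m$ is also optimal. Indeed, for fixed $k$, eliciting $k$ independent uniform votes takes $k\log m!$ queries, and their empirical distribution is a mixture of $k$ point masses.

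For a single component, we can determine the value of each additional vote. Put

$$c_N=1+\max_{0\le p\le1}p^{N-1}(1-p),$$

so that $c_1=2$ and $c_N=1+\frac1N(1-\frac1N)^{N-1}$ for $N\ge2$.

**Theorem 9.** *Suppose votes are drawn independently from a distribution $\mathcal D$ with complete consensus, and let $N\ge1$.*

*(a) Algorithm 1 asks voter $N+1$ at most $c_NH(\mathcal D)+O(m)$ queries in expectation. For $N\ge\log m$, this is $H(\mathcal D)+O(m)$.*

*(b) For every algorithm that is given only the $N$ earlier votes, some such $\mathcal D$ with $H(\mathcal D)=\Omega(m\sqrt{\log m})$ requires $c_NH(\mathcal D)-O(m)$ expected queries. Moreover, a guarantee of $H(\mathcal D)+O(m)$ for all such $\mathcal D$ requires $N=\Omega(\log m)$.*

*Proof.* (a) Apply Lemmas 6 and 7 with $b=N$ and $s=\min(N,r)$. Writing $p_x(y)=\Pr(Z_{x,0}>y)$, independence gives

$$\gamma_s=\sum_x\int_0^\infty p_x(y)^s\bigl(1-p_x(y)\bigr)\,dy\le(c_s-1)\,\mathbb EL(\sigma,\pi).$$

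By Theorem 4(a), the cost is at most $c_sH(\mathcal D)+O(m)$. If $N\le r$, this is the claimed bound. If $N\ge r$, then $(c_r-1)H(\mathcal D)\le(m\log m)/r\le m$, so the cost is $H(\mathcal D)+O(m)$.

(b) Choose $\pi$ uniformly at random. Let each vote be a uniformly random ranking with probability $p$, and equal to $\pi$ otherwise. For each $\pi$, this distribution has complete consensus, and

$$p\log m!\le H(\mathcal D)\le p\log m!+1.$$

Condition on which votes are of the uniform type. The new vote is uniform and independent of the earlier ones in two cases: when it is of the uniform type, and when it equals $\pi$ while all earlier votes are of the uniform type. Hence, for some $\pi$, the expected cost is at least

$$\bigl(p+(1-p)p^N\bigr)\log m!.$$

For $N\ge2$, take $p=1-1/N$. The cost is at least $c_N(H(\mathcal D)-1)$, and it exceeds $H(\mathcal D)$ by at least $(\log m!)/(2eN)-1$. For $N=1$, take $p=1/\sqrt{\log m}$. The cost is at least $2H(\mathcal D)-2-m$. □

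## 5 Strongly Unimodal Models

Strong unimodality admits many further distributions. One is the uniform distribution on the linear extensions of a partial order, for which any linear extension is a mode. Another is the Babington Smith model $\mathcal D(\sigma)\propto\prod_{x\succ_\sigma y}p_{xy}$, where $p_{xy}+p_{yx}=1$ and $p_{xy}\ge\frac12$ whenever $x\succ_\pi y$.

We need a different distance for this class. Call a set *monotone* for $\sigma$ and $\tau$ if the two rankings order it identically or in exactly opposite ways. Define

$$\Lambda(\sigma,\tau)=\min_{\mathcal C}\sum_{C\in\mathcal C}|C|\log\frac m{|C|},$$

where $\mathcal C$ ranges over partitions of $A$ into monotone sets. Taking common refinements and using subadditivity of entropy shows that $\Lambda$ satisfies the triangle inequality.

Our error terms involve the increasing concave function

$$\Phi(y)=m\log(2+y/m).$$

Note that $\Phi(y)=O(m)$ when $y=O(m)$, and $\Phi(y)=o(y)$ when $y/m\to\infty$.

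The following counterpart of Lemma 2 uses greedy chain decomposition, as in Cardinal et al. (2013), and the interval construction associated with the chain polytope (Stanley 1986).

**Lemma 10.** *Let $\mathcal D$ be strongly unimodal with mode $\pi$, and put $I=\log(1/\mathcal D(\sigma))$. Then $\Lambda(\sigma,\pi)\le I+O(\Phi(I))$.*

*Proof.* Let $P$ be the partial order of the comparisons on which $\sigma$ and $\pi$ agree, and let $e(P)$ be its number of linear extensions. Bubble-sorting $\sigma$ into any of these extensions exchanges only adjacent pairs on which $\sigma$ disagrees with $\pi$, each at most once. These exchanges are corrections, so $\log e(P)\le I$.

Partition $A$ by repeatedly removing a longest chain of $P$. For $x$ in a removed chain $C$, put

$$j_x=\Bigl\lfloor\log\frac m{|C|}\Bigr\rfloor,\qquad\delta_x=\frac1{2|C|(j_x+1)(j_x+2)}.$$

By the greedy choice, any chain of $P$ contains at most $m/2^j$ alternatives with $j_x=j$. Their total $\delta$-weight is at most $1/((j+1)(j+2))$. Summing over $j\ge0$, every chain has weight at most one.

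Let $y_x$ be the largest weight of a chain ending at $x$. The intervals $(y_x-\delta_x,y_x)$ lie in $(0,1)$, and those of comparable alternatives are disjoint and ordered according to $P$. If independent uniform points all land in their respective intervals, then their order extends $P$. Hence $e(P)/m!\ge\prod_x\delta_x$.

Write $W=\sum_C|C|\log(m/|C|)$ for the greedy partition. Using $m!\ge(m/e)^m$ and Jensen's inequality, we obtain

$$W\le I+m\log(2e)+2\sum_x\log(2+j_x)\le I+3m+2\Phi(W).$$

Since $2\Phi(W)\le W/2+O(m)$, it follows that $W\le2I+O(m)$, and so $\Phi(W)=O(\Phi(I))$. Finally, $\Lambda(\sigma,\pi)\le W$. □

**Lemma 11.** *For all $\sigma$ and $\tau$, we have $\mathbb E\,\ell(G_\tau,\sigma)\le2\Lambda(\sigma,\tau)+10\,\Phi(\Lambda(\sigma,\tau))$.*

*Proof.* Fix an optimal partition $\mathcal C$ and a step $i$. Condition on $T$, and put $t_C=|C\cap T|$.

We assign an anchor to each $x\in C\cap T$. If $t_C\ge2$, use the next member of $C\cap T$ in the order $\tau$, or the previous member if $x$ is last. If $t_C=1$, use any other member of $T$. Since $C$ is monotone, the position differences between its members and their anchors sum to at most $2i$, both in $\tau|_T$ and in $\sigma|_T$.

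The function $\psi(y)=2+\log y+2\log(1+\log y)$ is increasing and concave on $[1,\infty)$, and $\log(2/\omega(j))\le\psi(j)$. If the two differences for $x$ are $j$ and $j'$, then the loss from inserting $x$ last is at most $\psi(j)+\psi(j')$. The conditional expected loss is therefore at most

$$2\sum_{C:\,t_C>0}\frac{t_C}i\,\psi\Bigl(\frac{2i}{t_C}\Bigr)\le6+2\eta+4\log(2+\eta),$$

where $\eta$ is the entropy of the vector $(t_C/i)_C$. This vector has mean $(|C|/m)_C$, so $\mathbb E\eta\le\Lambda(\sigma,\tau)/m$ by concavity. Sum over the steps, using Jensen's inequality and $\Phi\ge m$. □

Thus, when the mode $\pi$ is known, $G_\pi$ elicits any strongly unimodal distribution with $2H(\mathcal D)+O(\Phi(H(\mathcal D)))$ expected queries. Algorithm 1 reaches the same constant by learning which anchors are useful, without identifying the mode.

**Theorem 12.** *Algorithm 1 has the following guarantees in expectation. In (a) and (b), write $I=\frac1n\sum_t\log(1/\mathcal D(\sigma_t))$.*

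*(a) For every fixed sequence of votes and every strongly unimodal $\mathcal D$, the total number of queries is at most $2nI+O(n\Phi(I)+m^2\log m)$.*

*(b) For every profile in random order and every mixture $\mathcal D$ of $k$ strongly unimodal distributions, it is at most $4nI+km\log m+O(n\Phi(I)+n\log m\log k)$.*

*(c) For independent votes from a strongly unimodal $\mathcal D$, each voter after the first is asked at most $4H(\mathcal D)+O(\Phi(H(\mathcal D)))$ queries.*

*Proof.* (a) Let $\pi$ be the mode. Fix the insertion order and a step $i$. Let $u$ be the average of the normalization of $\nu_\pi$ and the uniform vector on $S$. Then $u_y\ge1/(2m)$ and $u_y\ge\nu_\pi(y)/2$.

Apply Lemma 5 to the weights $v_i$, with the $n$ voters as rounds. At this step, the total loss of $p_2$ exceeds that of $G_\pi$ by at most $n(1+\log e)+2m\log m$. Sum over $i$, and apply Lemmas 10 and 11 and the concavity of $\Phi$.

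(b) Form groups and condition on their arrival times as in Theorem 8. The first member of each group costs at most $m\log m+4m$. For a later member $t$, apply Lemma 6 with $s=1$ to the earlier members of her group.

Both $\sigma_t$ and the selected vote $\sigma_j$ are uniformly distributed in the group. Let $I'$ be the group's mean of $\log(1/\mathcal D(\sigma))$. The triangle inequality through the group's mode, together with Lemma 10, gives

$$\mathbb E\Lambda(\sigma_t,\sigma_j)\le2I'+O(\Phi(I')).$$

By Lemma 11, $\mathbb E\,\ell(G_{\sigma_j},\sigma_t)\le4I'+O(\Phi(I'))$. Sum over the voters using the concavity of $\Phi$, and bound the terms $r\log((t-1)/b)$ as in Theorem 8.

(c) Use the same argument with one group. Now $b=t-1$, and $H(\mathcal D)$ takes the place of $I'$. □

The constants $2$ and $4$ are forced. Under this weaker axiom, knowing the distribution can halve the number of queries, even against an algorithm that has the mode and exponentially many votes.

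**Theorem 13.** *The following hold for infinitely many $m$, with independently drawn votes.*

*(a) For every $n\le2^{m/2}$ and every algorithm given only the mode and earlier votes, there is a strongly unimodal $\mathcal D$ with $H(\mathcal D)=\Theta(m\log m)$ on which $n$ voters require $n(2H(\mathcal D)-O(m))$ expected queries.*

*(b) For every algorithm given only one earlier vote, there is a strongly unimodal $\mathcal D$ with $H(\mathcal D)=\Theta(m\sqrt{\log m})$ that requires $4H(\mathcal D)-O(m)$ expected queries.*

*Proof.* For a large integer $\kappa$, put $R=\kappa^6$, $m=\kappa R$, and $B=m\log\kappa$. Divide a ranking $\pi$ into $R$ consecutive blocks of size $\kappa$. A *labeling* $\chi$ assigns the labels $1,\dots,\kappa$ bijectively within each block. Let $\mathcal D_\chi$ be uniform on the rankings that agree with $\pi$ on every label class. It is strongly unimodal with mode $\pi$. Its entropy $\log(m!/R!^\kappa)$ lies between $B-O(m)$ and $B$.

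Choose $\chi$ uniformly and draw $\sigma\sim\mathcal D_\chi$. With $\pi$ fixed, we claim that

$$H(\sigma)\ge2B-O(m).\tag{4}$$

Both $H(\chi)=R\log\kappa!$ and $H(\sigma\mid\chi)$ are $B-O(m)$. Since $H(\sigma)=H(\chi)+H(\sigma\mid\chi)-H(\chi\mid\sigma)$, it suffices to show that $H(\chi\mid\sigma)=O(m)$.

Let $\rho_j$ be the order in which the labels of block $j$ appear in $\sigma$. Together with $\sigma$, the sequence $(\rho_j)$ determines $\chi$. Suppose that two labels change order between $\rho_j$ and $\rho_{j+1}$. Then the top $2j$ alternatives of these two classes contain exactly $j$ from each. The two classes are interleaved uniformly, so the expected number of such $j$ is at most

$$\sum_{j=0}^R\frac{\binom{2j}j\binom{2R-2j}{R-j}}{\binom{2R}R}=\frac{4^R}{\binom{2R}R}\le2\sqrt R.$$

Summing over pairs of labels, $(\rho_j)$ changes at most $\kappa^5$ times in expectation. Describe the sequence by its first value, the places where it changes, and the new values. This gives

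$$H(\chi\mid\sigma)\le R+(1+\kappa^5)\kappa\log\kappa=O(m),$$

which proves (4).

(a) Draw $2^m$ independent labelings, and let $\mathcal D$ be the uniform mixture of their distributions. It is strongly unimodal with mode $\pi$, and $B-O(m)\le H(\mathcal D)\le B+m$.

With probability at least $1-2^{-m/2}$, a given voter uses a component that no earlier voter used. Conditional on this event, and averaging over the labelings, her vote is independent of the earlier votes and has the distribution in (4). She therefore costs at least $2B-O(m)$ expected queries. Some choice of labelings makes the total cost at least its average.

(b) Choose both $\pi$ and $\chi$ uniformly, and put $p=1/\sqrt{\log m}$. Each vote is drawn from $\mathcal D_\chi$ with probability $p$, and equals $\pi$ otherwise. This distribution is strongly unimodal, and $pB-O(m)\le H(\mathcal D)\le pB+1$.

With probability $p(1-p)$, the earlier vote is $\pi$ and the new vote is a draw $\sigma$ from $\mathcal D_\chi$. This case costs at least $H(\sigma\mid\pi)\ge2B-O(m)$. With the same probability, the roles are reversed, and the cost is at least $H(\pi\mid\sigma)$. The two conditional entropies are equal because $\pi$ and $\sigma$ both have uniform marginals. Since $p^2B=O(m)$, the expected cost is at least $4pB-O(m)$. Again, some choice of $\pi$ and $\chi$ attains this average. □

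## 6 Plackett–Luce and Single-Peaked Preferences

The Plackett–Luce model $\mathcal D_{\mathbf w}$ ranks alternatives by the arrival times of independent exponential clocks with rates $w_x>0$. Its entropy turns out to depend, up to $O(m)$, only on how many weights have each order of magnitude. For this model a single earlier vote is enough.

**Theorem 14.** *For $j\in\mathbb Z$, let $m_j=|\{x:2^j\le w_x<2^{j+1}\}|$, and put $W=\sum_{j:\,m_j>0}m_j\log m_j$. Then*

$$W-3m\le H(\mathcal D_{\mathbf w})\le W+11m.$$

*On independent votes from $\mathcal D_{\mathbf w}$, Algorithm 1 asks each voter after the first $H(\mathcal D_{\mathbf w})+O(m)$ queries in expectation.*

*Proof.* The rankings within different weight classes are independent. When $a$ members of a class remain, each comes next among them with probability at most $2/a$. Every ranking of class $j$ thus has probability at most $2^{m_j}/m_j!$. Hence

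$$H(\mathcal D_{\mathbf w})\ge\sum_j(\log m_j!-m_j)\ge W-3m.$$

Now let $\sigma$ and $\tau$ be independent draws. If $x$ and $y$ lie in classes $j$ and $j'$, the two draws disagree on them with probability

$$\frac{2w_xw_y}{(w_x+w_y)^2}\le4\cdot2^{-|j-j'|}.$$

Put $\tilde m_j=\sum_{j'}m_{j'}2^{-|j-j'|}$. Then $1+\mathbb E\Delta_x(\sigma,\tau)\le4\tilde m_j$ for $x$ in class $j$, and $\sum_j\tilde m_j=3m$. Two applications of Jensen's inequality give

$$\mathbb EL(\sigma,\tau)\le W+2m+\sum_{j:\,m_j>0}m_j\log\frac{\tilde m_j}{m_j}\le W+4m.$$

By Lemma 3, $\mathbb E\,\ell(F_\tau,\sigma)\le W+11m$. The entropy bound follows from (1). The query bound follows from Lemma 6 with $b=t-1$ and $s=1$. □

For $\mathbf w=(1,\phi,\dots,\phi^{m-1})$, every $m_j$ is at most $1+1/\log(1/\phi)$. The entropy is therefore $O(m)$ for every fixed $\phi<1$. Peters and Procaccia proved this for $\phi\le\frac12$ and conjectured it in general.

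Their other example is a mixture of $2^{m-1}$ Mallows models, one for each single-peaked ranking. Algorithm 1 handles it without enumerating the components.

**Corollary 15.** *Fix $\phi<1$. Suppose every vote is drawn from a Mallows model with dispersion $\phi$ whose mode is single-peaked on a common, unknown axis. Then Algorithm 1 asks each voter after the first $O(m)$ queries in expectation, with a constant depending only on $\phi$.*

*Proof.* Splitting a single-peaked ranking at its peak gives at most two sets that are monotone with respect to the axis. Its $\Lambda$-distance from the axis is thus at most $m$. A Mallows model with fixed $\phi<1$ has entropy $O(m)$ (Peters and Procaccia 2021, Theorem 3). By Lemma 10, each vote has expected $\Lambda$-distance $O(m)$ from its mode. Any two votes therefore have expected distance $O(m)$. Apply Lemma 11, and Lemma 6 with $b=t-1$ and $s=1$. □

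## 7 Discussion

Under complete consensus, logarithmically many votes are as useful for elicitation as the entire distribution, up to $O(m)$ queries. Under strong unimodality alone, knowledge of the distribution can be worth a factor of two, and asymptotically no more.

Our additive constants are not optimized. They are too large to promise savings for the ten or so alternatives of a typical election, and we have run no experiments. A fitted model with computable insertion probabilities can, however, be averaged into Algorithm 1, adding at most $m$ queries per voter to the guarantee of either method.

Three questions remain open. Does Theorem 8 hold for an adversarial arrival order? Can its term $n\log m\log k$ be reduced to $n\log k$? And for mixtures of strongly unimodal distributions, can an efficient algorithm lower the amortized constant in Theorem 12(b) from four to two?
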